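\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\def\SS{\mathbb{S}}
\def\EE{\mathbb{E}}
\def\ee{\mathcal{E}}
\def\WW{\mathcal{W}}
\def\YY{\mathcal{Y}}
\def\PP{\mathcal{P}}
\def\cA{\mathcal{A}}
\def\cR{\mathcal{R}}
\def\pole{\mathbf{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{Uniform Error of Truncated Kernel Learning with General Losses:\\
The Condition Number Sets the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated kernel stochastic gradient descent learns a function on the sphere through a growing family of polynomial spaces. In its known guarantees, the condition number $T$, the product of the curvature ratio of the loss and the density ratio of the design, affects only constants. We show that for the uniform error it determines the exponent. On the circle, the risk minimizer of degree $k$ is worse than the best uniform approximation by a factor whose worst-case order is exactly $k^{\beta}$, where $\beta\in(0,\frac12)$ solves
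\[
\pi\beta+\cot(\pi\beta)=\frac{\pi}{2}\cdot\frac{T+1}{T-1}.
\]
This order is attained by least squares under a rough design, and by asymmetric least squares even under the uniform design. On $\SS^{d-1}$ the worst-case factor is at least of order $k^{(d-2)/2+\beta}$. On the circle, when the truncation error dominates, the last iterate of the algorithm inherits the factor $k^\beta$, while for smooth losses the suffix average does not. Finally, $\beta$ is the exact growth exponent in Steklov's problem for weights $1\le w\le T$ on the unit circle, for which the earlier upper and lower bounds do not match.
\end{abstract}

\section{Introduction}

Fields on the sphere, such as a gravity anomaly or a temperature map, are usually fitted under an averaged criterion and then read at individual locations. It therefore matters whether a method that is accurate on average is also accurate everywhere. Let $(X_i,Y_i)\in\SS^{d-1}\times\YY$ be independent samples from a distribution $\rho$, and let $f^*$ minimize the population risk
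\[
\ee(f)=\EE_\rho[\ell(f(X),Y)]
\]
over a ball $\WW$ of a reproducing kernel Hilbert space (RKHS). The truncated kernel stochastic gradient descent (T-kernel SGD) of Bai, Christmann and Shi \cite{BCS} restricts its $n$-th update to the space $\Pi_{L_n}$ of spherical polynomials of degree at most $L_n$. While $L_n=k$, the iterates move towards the \emph{truncated minimizer}
\begin{equation}\label{eq:fk}
f_k^*=\arg\min_{f\in\WW\cap\Pi_k}\ee(f).
\end{equation}

The analysis in \cite{BCS} rests on two pairs of bounds. The curvature of the loss lies between $\mu$ and $L$, and the design density lies between $b_\rho$ and $B_\rho$. Neither the density nor the noise distribution has to vary continuously with the input. In the resulting estimates, the condition number
\begin{equation}\label{eq:T}
T=\frac{L}{\mu}\cdot\frac{B_\rho}{b_\rho}
\end{equation}
influences only constants. We ask: \emph{under these assumptions alone, how far can $f_k^*$ be from $f^*$ in the uniform norm, and what does this imply for the two outputs of the algorithm?} We show that truncation costs a power of $k$, and on the circle we compute this power as a function of $T$.

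\subsection{Related Works and Discussion}

SGD on growing series spaces was analyzed for least squares in \cite{ZS,BS} and for general losses in \cite{BCS}. The RKHS convergence proved in \cite{BCS} implies uniform convergence. On the circle, however, passing through the RKHS norm costs a factor $k^s$, where $s>\frac12$ is the capacity parameter. Passing through the $\mathcal L^2$ norm costs $k^{1/2}$. Neither exponent depends on $T$.

In series regression, the uniform bias is governed by the Lebesgue constant of the least-squares projection \cite{BCCK,CC}. For splines and wavelets this constant is bounded whenever the density is bounded above and below \cite{Huang,CC}. For the uniform design on $\SS^{d-1}$ it has order $\log k$ if $d=2$ and $k^{(d-2)/2}$ if $d\ge3$ \cite{DX}. It has been suggested that the logarithmic bound extends to densities bounded away from zero and infinity \cite[Example 2]{QL}. Our results show that boundedness alone is not sufficient.

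The closest earlier work concerns Steklov's problem, which asks how large the orthonormal polynomials $\varphi_n$ of a weight bounded below can be. Rakhmanov \cite{Rak} showed that they may be unbounded. Aptekarev, Denisov and Tulyakov \cite{ADT} found the sharp order $\sqrt n$ under a lower bound alone. For $1\le w\le T$, Denisov \cite{Den} gave upper and lower bounds of power type, in part jointly with Nazarov. For large $T$ they place the exponent between $\frac12-CT^{-1/4}$ and $\frac12-cT^{-1}$. Upper bounds for wider classes of weights appear in \cite{DR,AAD}. To our knowledge, the exact exponent was not known for any $T\in(1,\infty)$, either for $\varphi_n$ or for the Lebesgue constant. An analogous dependence of a sharp exponent on a condition number is classical for planar elliptic equations \cite{PS}.

\subsection{Overview and Main Contributions}

For a general loss, $f_k^*$ is a weighted least-squares projection of $f^*$, with a weight whose values differ by a factor of at most $T$. Theorem \ref{thm:leb} determines the largest Lebesgue constant of such projections on the circle up to a constant factor, and gives a lower bound on every sphere. Theorem \ref{thm:steklov} gives the sharp order in the two-sided Steklov problem. Theorems \ref{thm:loss} and \ref{thm:sgd} transfer the result to general losses and to T-kernel SGD.

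The main step is an angle estimate. We take the Herglotz transform of the weight and subtract that of its Szeg\H{o} quadrature. The difference vanishes to high order at the origin, and its boundary values lie in the strip $1\le\re Z\le T$. We bound the harmonic extension of its boundary argument by an explicit subharmonic function. Deriving sharp inequalities from subharmonic minorants is a classical method; see Pichorides \cite{Pic}. For the lower bound we modulate the extremal two-valued weight across all scales between $1/k$ and $1$. The bound for the suffix average uses Freud's strong summability argument \cite{Freud}.

Section \ref{sec:pre} fixes the setting and recalls the algorithm. Section \ref{sec:res} states and discusses the results. The proofs are in the Appendix.

\section{Preliminaries and Algorithm}\label{sec:pre}

Throughout, $c$ and $C$ are positive constants that may depend on $d$, on $T$, and on the fixed parameters of the assumptions and the algorithm. They never depend on $k$, $n$, or the particular weight or distribution. We write $\asymp$ for two-sided bounds with such constants.

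\subsection{Loss Functions}

\begin{assumption}\label{as:loss}
The loss is differentiable in $u$ on $[-B,B]\times\YY$, with $|\partial_u\ell|\le M$ and
\[
0<\mu\le\frac{\partial_u\ell(u_1,v)-\partial_u\ell(u_2,v)}{u_1-u_2}\le L\qquad(u_1\ne u_2).
\]
\end{assumption}

This restates Assumptions 1--3 of \cite{BCS}. The next condition is used only for the suffix average.

\begin{assumption}\label{as:smooth}
On $[-B,B]\times\YY$, the derivative $\partial^2_{uu}\ell$ exists and is Lipschitz in $u$, uniformly in $v$.
\end{assumption}

The least-squares, logistic, Poisson, smoothed Huber, Cauchy and Welsch losses satisfy both assumptions on the domains considered in \cite{BCS}. Our lower bounds use the asymmetric least-squares loss
\begin{equation}\label{eq:als}
\ell_\tau(u,v)=|\mathbf 1_{\{u\ge v\}}-\tau|\,(u-v)^2,\qquad \tau\in[\tfrac12,1),\quad \YY=[-1,1].
\end{equation}
It satisfies Assumption \ref{as:loss} with $\mu=2(1-\tau)$ and $L=2\tau$, so every ratio $L/\mu\ge1$ occurs. The case $\tau=\frac12$ is least squares.

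\subsection{Spherical Polynomials and Weighted Projections}

Let $\sigma$ be the uniform probability measure on $\SS^{d-1}$, and let $\|\cdot\|_p$ be the norm of $\mathcal L^p(\sigma)$. Put $E_k(f)=\min_{g\in\Pi_k}\|f-g\|_\infty$. For a measurable weight $w$ bounded away from zero and infinity, let $S_k^w$ be the orthogonal projection of $\mathcal L^2(w\,d\sigma)$ onto $\Pi_k$. It does not change when $w$ is multiplied by a positive constant. In terms of the reproducing kernel $D_k^w$ of $\Pi_k$ in $\mathcal L^2(w\,d\sigma)$, the projection and its Lebesgue constant are
\[
S_k^wf(\pole)=\int D_k^w(\pole,\cdot)\,f\,w\,d\sigma,\qquad
\Lambda_k(w):=\|S_k^w\|_{\infty\to\infty}=\max_{\pole\in\SS^{d-1}}\int|D_k^w(\pole,\cdot)|\,w\,d\sigma .
\]
We identify $\SS^1$ with the set of points $z=e^{ix}$, $x\in(-\pi,\pi]$. Then $\Pi_k$ consists of the trigonometric polynomials of degree at most $k$.

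\subsection{Truncated Kernel Stochastic Gradient Descent}

On $\SS^1$, the kernels of \cite{BCS} have the form $K(x,x')=a_0+2\sum_{j\ge1}a_j\cos j(x-x')$, with $a_j\asymp(j+1)^{-2s}$ and $s>\frac12$. With $\kappa^2=K(x,x)$, the RKHS norm satisfies
\begin{equation}\label{eq:norms}
\|f\|_\infty\le\kappa\|f\|_K,\qquad\text{and}\qquad \|f\|_K\le Ck^s\|f\|_2\quad\text{for }f\in\Pi_k,\ k\ge1 .
\end{equation}
Let $\WW=\{f:\|f\|_K\le Q\}$ with $\kappa Q<B$, and let $P_\WW$ be the RKHS projection onto $\WW$. Write $K_{[k]}$ for the series of $K$ cut off at $j=k$. Starting from $\hat f_0=0$, the algorithm computes
\[
\hat f_n=P_\WW\Big(\hat f_{n-1}-\gamma_n\,\partial_u\ell\big(\hat f_{n-1}(X_n),Y_n\big)K_{[L_n]}(X_n,\cdot)\Big),
\]
where $\gamma_n=\gamma_0n^{-t}$, $t\in[\frac12,1)$, and $L_n=\min\{k:2k+1\ge n^\theta\}$. Its outputs are the last iterate $\hat f_n$ and, for a fixed $\alpha\in(0,1)$, the average $\bar f_{\alpha n}$ of the $\hat f_i$ with $(1-\alpha)n\le i<n$. We call $I_k=\{n:L_n=k\}$ the $k$-th \emph{stage}.

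\section{Theoretical Results}\label{sec:res}

For $T>1$, let $\beta=\beta(T)\in(0,\frac12)$ be the solution of
\begin{equation}\label{eq:beta}
\pi\beta+\cot(\pi\beta)=\frac\pi2\cdot\frac{T+1}{T-1}.
\end{equation}
The left side decreases from $\infty$ to $\pi/2$, so $\beta$ is well defined and increases with $T$. For example, $\beta(2)\approx0.070$, $\beta(9)\approx0.207$ and $\beta(99)\approx0.358$. Expanding \eqref{eq:beta} gives
\[
\beta(T)\sim\frac{T-1}{\pi^2}\quad(T\to1),\qquad\qquad
\frac12-\beta(T)\sim\Big(\frac{3}{\pi^2T}\Big)^{1/3}\quad(T\to\infty).
\]

\subsection{Sharp Bounds for Weighted Projections}

\begin{theorem}\label{thm:leb}
Let $T>1$ and $k\ge1$.
\begin{itemize}
\item[\rm(a).] On $\SS^1$, we have $\displaystyle\sup_{1\le w\le T}\Lambda_k(w)\asymp k^{\beta}$.
\item[\rm(b).] On $\SS^{d-1}$ with $d\ge2$, we have $\displaystyle\sup_{1\le w\le T}\Lambda_k(w)\ge c\,k^{\frac{d-2}2+\beta}$. Moreover, there is a single weight $1\le w\le T$ with $\limsup_{k\to\infty}\log\Lambda_k(w)/\log k\ge\frac{d-2}2+\beta$.
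\end{itemize}
\end{theorem}

Thus an arbitrarily small bounded perturbation of the uniform design can raise the classical Lebesgue constant by a power of $k$, in every dimension. For $d\ge3$ we do not determine the exact exponent. The elementary bound $\Lambda_k(w)\le Ck^{(d-1)/2}$, which follows from \eqref{eq:D2}, leaves a gap of $\frac12-\beta(T)$ there.

The same proof applies to the polynomials $\varphi_n(z)$ that are orthonormal in $\mathcal L^2(w\,d\sigma)$ on the circle.

\begin{theorem}\label{thm:steklov}
For $T>1$ and $n\ge1$,
\[
\sup_{1\le w\le T}\|\varphi_n\|_\infty\asymp n^{\beta}.
\]
Furthermore, $\sup_n\sup_{1\le w\le T}\|\varphi_n\|_p$ is finite for $p<1/\beta$ and infinite for $p>1/\beta$.
\end{theorem}

For large $T$, the distance of the exponent from $\frac12$ therefore has order $T^{-1/3}$. This lies strictly between the two bounds of \cite{Den}.

\subsection{Sharp Uniform Rates for General Losses}

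In the rest of this section $d=2$. Fix $R>0$ and $m\ge1$ with $m>s$.

\begin{assumption}\label{as:design}
The input $X$ has a density $p$ with respect to $\sigma$, and $b_\rho\le p\le B_\rho$. Here either $0<b_\rho<1<B_\rho$ or $b_\rho=B_\rho=1$.
\end{assumption}

\begin{assumption}\label{as:reg}
The minimizer $f^*$ of $\ee$ over $\WW$ satisfies $\|f^*\|_K\le Q/2$ and $E_j(f^*)\le R(j+1)^{-m}$ for all $j\ge0$.
\end{assumption}

Assumption \ref{as:reg} expresses H\"older--Zygmund smoothness of order $m$. It implies the regularity condition of \cite{BCS} for every $r\in[\frac12,\frac m{2s})$. Let $\PP_m$ be the set of distributions satisfying Assumptions \ref{as:design} and \ref{as:reg}. Let $T$ be given by \eqref{eq:T}, and suppose that $T>1$.

\begin{theorem}\label{thm:loss}
Under Assumption \ref{as:loss}, the following hold for all sufficiently large $k$.
\begin{itemize}
\item[\rm(a).] Every $\rho\in\PP_m$ satisfies $\|f_k^*-f^*\|_\infty\le Ck^{\beta}E_k(f^*)\le Ck^{\beta-m}$.
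\item[\rm(b).] For the loss \eqref{eq:als}, we have $\displaystyle\sup_{\rho\in\PP_m}\|f_k^*-f^*\|_\infty\asymp k^{\beta-m}$.
\end{itemize}
\end{theorem}

In the worst case, truncation therefore loses exactly $\beta(T)$ derivatives. The exponent is sharp for every pair of ratios $L/\mu$ and $B_\rho/b_\rho$, and it depends only on their product. For instance, the $0.9$-expectile under the uniform design has $T=9$ and loses about $0.207$ derivatives.

\subsection{Last Iterate and Suffix Average}

The excess risk bounds of \cite{BCS} for the two outputs differ by one logarithm. In the uniform norm the two outputs can differ by a power.

\begin{theorem}\label{thm:sgd}
Suppose that Assumption \ref{as:loss} holds, that $n$ is sufficiently large, and that
\begin{equation}\label{eq:theta}
0<\theta\le\min\Big\{\frac{t}{2(s+m)},\ \frac{1-t}{2s+m+1}\Big\}.
\end{equation}
\begin{itemize}
\item[\rm(a).] If $n$ lies in the second half of its stage, then
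\[
\sup_{\rho\in\PP_m}\EE\|\hat f_n-f^*\|_\infty\le CL_n^{\beta-m}.
\]
For the loss \eqref{eq:als}, the left side is also at least $cL_n^{\beta-m}$.
\item[\rm(b).] If Assumption \ref{as:smooth} holds as well, then
\[
\sup_{\rho\in\PP_m}\EE\|\bar f_{\alpha n}-f^*\|_\infty\le CL_n^{-m}.
\]
\end{itemize}
\end{theorem}

Both parts apply to least squares with $b_\rho<B_\rho$. The suffix average then attains the order of best approximation from $\Pi_{L_n}$, and the last iterate misses it by the factor $L_n^\beta$. The gain comes from averaging over many truncation levels, since one weight cannot produce a large error at the same point for most of them. Averaging at a fixed level $k$ would converge to $f_k^*$ and keep the error of Theorem \ref{thm:loss}.

Condition \eqref{eq:theta} describes the low-memory regime, in which the truncation error dominates. It excludes the tuning $1-t=2s\theta$ used in the main theorems of \cite{BCS}, and Theorem \ref{thm:sgd} makes no claim for that tuning.

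\section{Conclusion}

With only two-sided bounds on the curvature of the loss and on the design density, polynomial truncation on the circle loses the factor $k^{\beta(T)}$ in the uniform norm. The same exponent is sharp in Steklov's problem for weights bounded above and below. In the low-memory regime and for smooth losses, suffix averaging over a growing hypothesis space removes this factor. The exact exponent for $d\ge3$ and the uniform error of the iterates outside \eqref{eq:theta} remain open.

\appendix
\section{Appendix}

\subsection{Preliminaries}

Put $\vartheta=\pi\beta$ and $\varkappa=(T-1)/\pi$. Equation \eqref{eq:beta} is equivalent to each of
\begin{equation}\label{eq:beta2}
T=\varkappa\Big(\frac\pi2+\vartheta+\cot\vartheta\Big),\qquad\qquad
1+\varkappa\Big(\frac\pi2-\vartheta\Big)=\varkappa\cot\vartheta .
\end{equation}
Let $1\le w\le T$ and $D=D_k^w(\pole,\cdot)$. The extremal property of reproducing kernels gives
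\begin{equation}\label{eq:D2}
\|D\|_2^2\le\int D^2w\,d\sigma=\max_{0\ne g\in\Pi_k}\frac{g(\pole)^2}{\int g^2w\,d\sigma}\le\dim\Pi_k\le Ck^{d-1}.
\end{equation}
For a second weight $\tilde w$, the function $(\tilde w/w)(f-S_k^{\tilde w}f)$ is annihilated by $S_k^w$. Hence
\begin{equation}\label{eq:pert}
S_k^wf-S_k^{\tilde w}f=S_k^w\big[(1-\tilde w/w)(f-S_k^{\tilde w}f)\big].
\end{equation}

On the circle, let $\Phi_n$ be the monic multiple of $\varphi_n$. For a polynomial $P$ of degree $n$, write $P^\#(z)=z^n\overline{P(1/\bar z)}$. Since $\Phi_n$ has the least weighted norm among monic polynomials of degree $n$, we have $1\le\int|\Phi_n|^2w\,d\sigma\le T$. Thus $|\Phi_n|\asymp|\varphi_n|$. We use three standard facts \cite{JNT,Simon}.
\begin{itemize}
\item[(F1)] \emph{Szeg\H{o} recursion.} We have $\Phi_n=z\Phi_{n-1}+\Phi_n(0)\Phi_{n-1}^\#$ with $|\Phi_n(0)|<1$. In particular, $0<|\Phi_n|\le2|\Phi_{n-1}|$ on the circle.
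\item[(F2)] \emph{Szeg\H{o} quadrature.} For $|\xi|=1$, the \emph{para-orthogonal} polynomial $P=z\Phi_{n-1}+\xi\Phi_{n-1}^\#$ has $n$ simple zeros $z_j$ on the circle. There are $\lambda_j>0$ with $\int gw\,d\sigma=\sum_j\lambda_jg(z_j)$ for all $g\in\Pi_{n-1}$.
\item[(F3)] \emph{Christoffel--Darboux formula.} With $z=e^{ix}$ and $\chi_k=z^{-k}\varphi_{2k+1}(z)$,
\[
D_k^w(0,x)=\frac{\varphi_{2k+1}(1)\,z\,\overline{\chi_k}-\overline{\varphi_{2k+1}(1)}\,\chi_k}{1-z}.
\]
\end{itemize}

\subsection{Proof of the Upper Bound in Theorem \ref{thm:leb}}

Let $d=2$ and $1\le w\le T$. For a para-orthogonal polynomial $P$ of degree $n$, define
\[
U(\delta)=\int_{-\pi}^{\pi}\frac{\delta}{\delta^2+x^2}\,|P(e^{ix})|^2w(x)\,dx .
\]
Lemma \ref{lem:harnack} below shows that
\begin{equation}\label{eq:harnack}
c\,(n\delta)^{-2\beta}\le\frac{U(\delta)}{U(1/n)}\le C(n\delta)^{2\beta},\qquad \frac1n\le\delta\le\pi .
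\end{equation}

By rotation, it suffices to bound $\int|D|w\,d\sigma$ for $D=D_k^w(0,\cdot)$. Take $n=2k+1$ and choose $\xi$ so that $z_1=1$ is a zero of $P$. The function $g=z^{-k}P(z)/(z-1)$ is a complex trigonometric polynomial of degree $k$. It vanishes at $z_2,\dots,z_n$ but not at $z_1$. By (F2), $\int fgw\,d\sigma=\lambda_1g(z_1)f(z_1)$ for every $f\in\Pi_k$. So $D$ is a multiple of $g$, and for some $\varsigma>0$,
\[
|D(x)|=\varsigma\,\frac{|P(e^{ix})|}{|\sin(x/2)|}.
\]
By \eqref{eq:D2},
\[
\varsigma^2\,n\,U(1/n)=\varsigma^2\int_{-\pi}^\pi\frac{|P|^2w}{n^{-2}+x^2}\,dx\le C\int D^2w\,d\sigma\le Cn .
\]
Thus $\varsigma^2U(1/n)\le C$. For $1/n\le\delta\le\pi$, the Cauchy--Schwarz inequality and \eqref{eq:harnack} now give
\[
\Big(\int_{\delta\le|x|\le2\delta}|D|w\,d\sigma\Big)^2\le C\delta\int_{\delta\le|x|\le2\delta}D^2w\,d\sigma\le C\varsigma^2U(\delta)\le C(n\delta)^{2\beta}.
\]
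The arc $|x|\le1/n$ contributes at most $C$, again by \eqref{eq:D2}. Summing over $\delta=2^j/n$ yields $\Lambda_k(w)\le Cn^\beta$. \qed

\subsubsection{Technical Results}

Arguments of numbers with positive real part are taken in $(-\frac\pi2,\frac\pi2)$.

\begin{lemma}\label{lem:obstacle}
There is a bounded continuous subharmonic function $h$ on $\{\re Z<T\}$, harmonic near $0$, such that $h(0)=-\vartheta$ and
\[
h(Z)\le\arg Z\qquad\text{whenever }1\le\re Z<T .
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Put $a=\tan\vartheta$. On the upper half-plane $\mathbb C_+$, define
\[
Z_*(\zeta)=T+i\varkappa\Big(\log(\zeta-a)+\frac\zeta a-\frac12\log(1+a^2)\Big),
\qquad\text{so that}\qquad Z_*'(\zeta)=\frac{i\varkappa\,\zeta}{a(\zeta-a)} .
\]
The classical map $u\mapsto u+e^u$ takes the strip $0<\im u<\pi$ conformally onto $\mathbb C_+\setminus\{x+i\pi:x\le-1\}$. Substituting $\zeta=a+ae^u$ shows that $Z_*$ maps $\mathbb C_+$ conformally onto $\{\re Z<T\}\setminus\Gamma$, where
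\[
\Gamma=\{1+iy:\ y\le\varkappa\log\sin\vartheta\}.
\]
The interval $(a,\infty)$ is mapped onto the line $\re Z=T$. The intervals $(-\infty,0)$ and $(0,a)$ are mapped onto the two sides of the slit $\Gamma$, and $0$ is mapped to its tip.

Since $\arg(i-a)=\frac\pi2+\vartheta$, the first identity in \eqref{eq:beta2} says that $Z_*(i)=0$. Therefore
\[
G_*(\zeta)=\frac{Z_*(\zeta)}{1+\zeta^2}
\]
is analytic in $\mathbb C_+$. It has a logarithmic singularity at $a$ and is $O(1/|\zeta|)$ at infinity, so it belongs to $H^2(\mathbb C_+)$. On the real line, its real part is $1/(1+\zeta^2)$ or $T/(1+\zeta^2)$. Hence $\re G_*>0$ in $\mathbb C_+$. Define
\[
h=\arg G_*\circ Z_*^{-1}\quad\text{off }\Gamma,\qquad\qquad h(Z)=\arg Z\quad\text{on }\Gamma .
\]
This function is bounded, and it is harmonic off $\Gamma$. It is continuous because $1+\zeta^2>0$ for real $\zeta$. Moreover,
\[
G_*(i)=\frac{Z_*'(i)}{2i}=\frac{\varkappa}{2a(1+ia)},
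\]
so $h(0)=-\vartheta$.

\emph{The inequality.} If $\re\zeta\le0$ and $y=\im\zeta>0$, then
\[
\re Z_*(\zeta)=1-\varkappa\Big(\frac ya-\arctan\frac{y}{a-\re\zeta}\Big)<1 .
\]
So every $Z\notin\Gamma$ with $1\le\re Z<T$ is the image of a point $\zeta$ in the open first quadrant. There $\arg(1+\zeta^2)\in(0,\pi)$. The number $\arg Z-h(Z)$ lies in $(-\pi,\pi)$ and is congruent to $\arg(1+\zeta^2)$ modulo $2\pi$. Hence it is positive.

\emph{Subharmonicity.} Fix a point of $\Gamma$ other than the tip, with preimages $\zeta_-<0<\zeta_+<a$. Near this point, $\arg Z$ is harmonic. The difference $h-\arg Z=-\arg(1+\zeta^2)$ vanishes on $\Gamma$ and is smooth up to $\Gamma$ from each side. On the side corresponding to $\zeta\in\{\zeta_-,\zeta_+\}$, its derivative along the normal pointing away from $\Gamma$ is
\[
-\frac{2\zeta}{1+\zeta^2}\cdot\frac1{|Z_*'(\zeta)|}=-\sgn(\zeta)\,\frac{2a}{\varkappa}\cdot\frac{a-\zeta}{1+\zeta^2}.
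\]
The distributional Laplacian of $h$ is the sum of these two derivatives times arc length on $\Gamma$. It therefore suffices to show that
\begin{equation}\label{eq:jump}
\frac{a-\zeta_-}{1+\zeta_-^2}\ge\frac{a-\zeta_+}{1+\zeta_+^2}.
\end{equation}
Write $\zeta_\pm=a(1-v_\pm)$, so that $0<v_+<1<v_-$. The equality $Z_*(\zeta_-)=Z_*(\zeta_+)$ gives $\log v_--\log v_+=v_--v_+$. The logarithmic mean of two distinct positive numbers exceeds their geometric mean, so $v_+v_-<1$. Hence $1<v_-<1/v_+$, and so $v_-+v_-^{-1}<v_++v_+^{-1}$. Also $v_-^{-1}<v_+^{-1}$. Since
\[
\frac{a-\zeta_\pm}{1+\zeta_\pm^2}=\frac{a}{v_\pm^{-1}+a^2(v_\pm+v_\pm^{-1}-2)},
\]
inequality \eqref{eq:jump} follows. Finally, the tip is a single point, and a point is removable for bounded continuous subharmonic functions.
\end{proof}

\begin{lemma}\label{lem:angle}
Let $1\le w\le T$, and let $P$ be para-orthogonal of degree $n$. There is an analytic function $G$ in the unit disc whose real part is the Poisson integral of $|P|^2w$ and which satisfies
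\[
|\arg G(z)|\le\vartheta+C|z|^n,\qquad |z|<1 .
\]
\end{lemma}

\begin{proof}
With the nodes and weights of (F2), put
\[
Z(z)=\int\frac{u+z}{u-z}\,w(u)\,d\sigma(u)-\sum_{j=1}^n\lambda_j\frac{z_j+z}{z_j-z}.
\]
The exactness of the quadrature gives $Z(z)=O(z^n)$ at the origin. In the disc, $\re Z<T$. Almost everywhere on the circle, $Z$ has a finite radial limit with real part $w$.

Define $G=z^{-n}PP^\#Z$. The zero of $Z$ cancels the pole at the origin, and $P$ cancels the poles at the $z_j$. Hence $G\in H^2$. On the circle $G=|P|^2Z$, so that
\[
\re G=|P|^2w\qquad\text{and}\qquad\arg G=\arg Z\qquad\text{almost everywhere.}
\]
In particular, $\re G$ is the required Poisson integral and is positive in the disc.

With $h$ from Lemma \ref{lem:obstacle}, the function $h\circ Z-\arg G$ is bounded and subharmonic in the disc. Its radial upper limit is at most $0$ almost everywhere. Where $w<T$, this follows from the continuity of $h$ and the inequality in Lemma \ref{lem:obstacle}. Where $w=T$, the values of $Z$ along the radius eventually lie in the strip $1\le\re Z<T$, and the same inequality applies. By the Poisson inequality and Fatou's lemma, $\arg G\ge h(Z)$ throughout the disc. The same argument with $h(\overline Z)$ gives $-\arg G\ge h(\overline Z)$.

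Finally, the Schwarz lemma gives $|Z/(2T-Z)|\le|z|^n$. Hence $|Z|\le4T|z|^n$ when $|z|^n\le\frac12$. Since $h$ is bounded and is smooth near $0$, both $h(Z)$ and $h(\overline Z)$ are at least $-\vartheta-C|z|^n$.
\end{proof}

\begin{lemma}\label{lem:harnack}
Inequality \eqref{eq:harnack} holds for every para-orthogonal polynomial of degree $n$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:angle}, there is a constant $n_0\ge4$ such that $|\arg G|\le\frac12(\vartheta+\frac\pi2)$ on $|z|\le1-n_0/n$. The Poisson kernel at radius $1-\delta$ is comparable to $\delta/(\delta^2+x^2)$. Therefore
\begin{equation}\label{eq:UG}
U(\delta)\asymp\re G(1-\delta)\asymp|G(1-\delta)|,\qquad n_0/n\le\delta\le1 .
\end{equation}
Since $U(\delta)\asymp U(\delta')$ whenever $\delta\asymp\delta'$, we may assume that $n\ge n_0$ and compare $U(\delta)$ with $U(n_0/n)$ for $\delta$ in this range.

By the Schwarz--Pick inequality for harmonic functions, a real harmonic function $v$ with $|v|\le b$ on $|z|<\varrho$ satisfies
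\[
|\nabla v(z)|\le\frac{2b}\pi\Big(\frac1{\varrho-|z|}+\frac1{\varrho+|z|}\Big).
\]
Apply this to $v=\arg G$ at $z=1-\delta$, with $\varrho=1-\sqrt{\delta/n}\ge\frac12$. Lemma \ref{lem:angle} allows $b=\pi\beta+Ce^{-\sqrt{n\delta}}$, and $\varrho-|z|=\delta(1-(n\delta)^{-1/2})$. We obtain
\[
\Big|\frac{G'}{G}(1-\delta)\Big|\le\frac{2\beta}{\delta}+\frac{C}{\delta\sqrt{n\delta}}+C .
\]
The last two terms have bounded integrals over $[n_0/n,1]$. Hence
\[
\Big|\log\frac{|G(1-\delta)|}{|G(1-n_0/n)|}\Big|\le2\beta\log(n\delta)+C,
\]
and \eqref{eq:UG} completes the proof.
\end{proof}

\subsection{Proof of the Lower Bounds in Theorem \ref{thm:leb}}

Put $\nu=(d-2)/2$. We prove a local statement, which is also used for Theorems \ref{thm:steklov} and \ref{thm:loss}.

\begin{proposition}\label{prop:caps}
Let $\pole\in\SS^{d-1}$, and let $\eta>0$ be sufficiently small. For every sufficiently large $k$, there is a function with values in $[1,T]$, defined on the two caps of radius $\eta$ about $\pm\pole$, such that each extension $w$ with $1\le w\le T$ satisfies
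\[
\int_{\Omega_\eta}|D_k^w(\pole,\cdot)|\,d\sigma\ge c_\eta k^{\nu+\beta}.
\]
Here $\Omega_\eta$ is the set of points at distance at least $\eta/2$ from $\pm\pole$, and $c_\eta>0$ depends only on $\eta$, $d$ and $T$.
\end{proposition}

Since $\Lambda_k(w)\ge1$ for every $k$, the proposition gives the lower bounds for the suprema in Theorem \ref{thm:leb}. To obtain a single weight, choose pairwise disjoint pairs of antipodal caps with radii $\eta_j$. On the $j$-th pair, use the construction for a degree $k_j\ge j$ so large that $c_{\eta_j}\ge k_j^{-1/j}$. Put $w=1$ elsewhere.

\begin{proof}[Proof of Proposition \ref{prop:caps}]
Let $x\in[0,\pi]$ denote the geodesic distance from $\pole$. Under $\sigma$, its density is proportional to $\sin^{2\nu}x$. Let $p_l(x)$ be the zonal harmonic of degree $l$, normalized by $p_l(0)>0$ and $\int_0^\pi p_l^2\sin^{2\nu}x\,dx=\pi/2$. Then $p_l(0)\sim c\,l^\nu$. Write
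\[
p_l(x)\sin^\nu x=\cos\Big((l+\nu)x-\frac{\nu\pi}2\Big)+r_l(x).
\]
The Darboux and Mehler--Heine formulas \cite[Theorems 8.21.13 and 8.1.1] give
\begin{equation}\label{eq:darboux}
|r_l(x)|\le\frac{C}{1+lx}\quad\text{on }[0,\tfrac\pi2],\qquad\qquad
r_l(y/l)\to r(y)\quad\text{locally uniformly on }(0,\infty),
\end{equation}
where $r(y)=\sqrt{\pi y/2}\,J_{\nu-1/2}(y)-\cos(y-\nu\pi/2)$. For $d=2$, we have $p_l=\cos lx$, and these remainders vanish.

\emph{Step 1: the weight.} Let $N$ be a large parameter, and put $\epsilon=N/k$. We assume $\epsilon\le\eta$. Below, $o(1)$ denotes a quantity that tends to zero as $N\to\infty$ and $k/N\to\infty$. Define
\[
A(z)=e^{1-z}\big(1-(1-\epsilon)z\big)^{-\beta}=\sum_{j\ge0}A_jz^j,\qquad
\cA(x)=e^{ix}A(e^{2ix})=|\cA(x)|e^{i\psi(x)/2}.
\]
The coefficients $A_j$ are real, and
\[
\tfrac12\psi(x)=x-\sin2x+\beta\arg\frac1{1-(1-\epsilon)e^{2ix}} .
\]
On $[0,\frac\pi4]$ we have $-x\le x-\sin2x\le0$. On the same interval, the last argument lies in $[0,\frac\pi2)$ and is comparable to $x/(\epsilon+x)$. Hence, if $\eta$ is small, the following hold on $[0,\eta]$:
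\begin{equation}\label{eq:psi}
0\le\psi\le\vartheta,\quad\ \psi\le\frac{Cx}{\epsilon+x},\quad\ |\psi'|\le\frac C{\epsilon+x},\quad\
|\cA|\le\frac C{(\epsilon+x)^{\beta}},\quad\ |\cA'|\le\frac C{(\epsilon+x)^{\beta+1}} .
\end{equation}
The bound on $|\cA|$ holds on all of $[0,\frac\pi2]$. Put
\[
\omega=k+1+\nu,\qquad\qquad \phi(x)=\omega x-\frac{\nu\pi}2-\frac{\psi(x)}2 .
\]
Let $W_\psi$, $\lambda$, $b_1$ and $V$ be as in Lemma \ref{lem:profile}. On the cap about $\pole$, prescribe
\[
w=W_{\psi(x)}(\phi(x)).
\]
Prescribe the same values at the antipodal points. Let $w$ be any extension with values in $[1,T]$. By Lemma \ref{lem:profile} and \eqref{eq:psi},
\begin{equation}\label{eq:wlambda}
|w-\lambda|\le C\min\{1,x/\epsilon\}\qquad\text{on the hemisphere }x\le\pi/2 .
\end{equation}

\emph{Step 2: an approximate orthogonality relation.} Define
\[
F=\sum_{j\le k/4}A_jp_{k-2j}\in\Pi_k,\qquad\qquad \widetilde F=\sum_{j\le k/4}A_jp_{k+2+2j}.
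\]
Both functions have parity $(-1)^k$, and $\widetilde F$ is orthogonal to $\Pi_k$ in $\mathcal L^2(\sigma)$. So, with $D=D_k^w(\pole,\cdot)$,
\begin{equation}\label{eq:repr}
F(\pole)=\int(wF-\lambda\widetilde F)\,D\,d\sigma .
\end{equation}
Summing the leading cosines of $F\sin^\nu x$ and $\widetilde F\sin^\nu x$ over all $j\ge0$ gives $|\cA|\cos\phi$ and $|\cA|\cos(\phi+\psi)$, respectively. Define $\cR$ and $\widetilde\cR$ on $[0,\frac\pi2]$ by
\[
F\sin^\nu x=|\cA|\cos\phi+\cR,\qquad\qquad \widetilde F\sin^\nu x=|\cA|\cos(\phi+\psi)+\widetilde\cR .
\]
Let $\chi$ equal $1$ on $[0,\eta/2]$, vanish beyond $\eta$, and be linear in between. Put $g=\chi\,b_1(\psi)|\cA|$. By \eqref{eq:profile}, on the hemisphere $x\le\pi/2$ we have
\begin{equation}\label{eq:split}
wF-\lambda\widetilde F=\frac{g\,V(\phi)}{\sin^\nu x}+\frac{w\cR-\lambda\widetilde\cR}{\sin^\nu x}+H,
\end{equation}
where $H$ vanishes for $x<\eta/2$ and $|H|\le C_\eta$ elsewhere.

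\emph{Step 3: conclusion.} By \eqref{eq:D2}, $\|D\|_2\le Ck^{\nu+1/2}$. Lemma \ref{lem:osc} shows that the first term of \eqref{eq:split} contributes at most $CN^{-1/2}\epsilon^{-\beta}k^\nu$ to \eqref{eq:repr}. By Lemma \ref{lem:rem} and the Cauchy--Schwarz inequality, the second term contributes $o(1)\,\epsilon^{-\beta}k^\nu$. By parity, the other hemisphere obeys the same estimates. Lemma \ref{lem:rem} also gives $F(\pole)=(1+o(1))\epsilon^{-\beta}p_k(0)$. Therefore
\[
C_\eta\int_{\Omega_\eta}|D|\,d\sigma\ge(c-o(1))\,(k/N)^\beta k^\nu .
\]
All estimates are uniform in the extension $w$. Fixing $N$ large and then taking $k$ large proves the proposition.
\end{proof}

\subsubsection{Technical Results}

\begin{lemma}\label{lem:profile}
Let $W$ be $\pi$-periodic, with $W=T$ on $[-\frac\pi2,-\vartheta)$ and $W=1$ on $[-\vartheta,\frac\pi2)$. Put $\lambda=\varkappa\cot\vartheta\cos\vartheta$. For $\psi\in[0,\vartheta]$, define
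\[
b_1(\psi)=\frac{\sin\psi}{\sin\vartheta},\qquad b_2(\psi)=\frac{\lambda\sin(\vartheta-\psi)}{\sin\vartheta},\qquad W_\psi=b_1(\psi)W+b_2(\psi).
\]
Then $1\le W_\psi\le T$ and $|W_\psi-\lambda|\le C\psi$. Moreover,
\begin{equation}\label{eq:profile}
W_\psi(\phi)\cos\phi=\lambda\cos(\phi+\psi)+b_1(\psi)V(\phi),
\end{equation}
where $V$ is a fixed bounded $2\pi$-periodic function whose Fourier coefficients vanish for $|j|\le2$.
\end{lemma}

\begin{proof}
The function $W(\phi)\cos\phi$ has only odd harmonics. Its first harmonic is $\re(c_1e^{i\phi})$, where
\begin{align*}
c_1&=\frac2\pi\int_{-\pi/2}^{\pi/2}W(\phi)\cos\phi\,e^{-i\phi}\,d\phi
=1+\varkappa\Big(\frac\pi2-\vartheta+ie^{i\vartheta}\cos\vartheta\Big)\\
&=\varkappa\cot\vartheta\,\big(1+ie^{i\vartheta}\sin\vartheta\big)=\lambda e^{i\vartheta}.
\end{align*}
The second line uses the second identity in \eqref{eq:beta2}. So $V(\phi)=W(\phi)\cos\phi-\lambda\cos(\phi+\vartheta)$ has the stated spectrum. Identity \eqref{eq:profile} follows from $b_1\lambda e^{i\vartheta}+b_2=\lambda e^{i\psi}$.

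Since $W\ge1$, we have $\lambda\ge\re c_1\ge1$. By \eqref{eq:beta2}, $\lambda/\cos\vartheta\le T$. For $\psi<\vartheta$,
\[
\frac{b_2}{1-b_1}=\lambda\,\frac{\cos((\vartheta-\psi)/2)}{\cos((\vartheta+\psi)/2)}\in\Big[\lambda,\frac{\lambda}{\cos\vartheta}\Big]\subset[1,T].
\]
Thus $W_\psi$ is a convex combination of $W$ and a constant in $[1,T]$. Finally, $b_1$ and $b_2$ are smooth and $W_0=\lambda$, which gives $|W_\psi-\lambda|\le C\psi$.
\end{proof}

\begin{lemma}\label{lem:rem}
In the proof of Proposition \ref{prop:caps}, $F(\pole)=(1+o(1))\epsilon^{-\beta}p_k(0)$. Moreover, $|w\cR-\lambda\widetilde\cR|$ is bounded by a function of $x$ whose norm in $\mathcal L^2([0,\frac\pi2],dx)$ is $o(1)\,\epsilon^{-\beta}k^{-1/2}$.
\end{lemma}

\begin{proof}
We have $\sum_jA_j=A(1)=\epsilon^{-\beta}$. Comparison with the coefficients of $e^{1+z}(1-(1-\epsilon)z)^{-\beta}$, and Parseval's identity for $A'$, give
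\[
\sum_j|A_j|\le C\epsilon^{-\beta},\qquad \sum_jj|A_j|\le C\epsilon^{-\beta-1},\qquad \sum_jj^2A_j^2\le C\epsilon^{-2\beta-1}.
\]
Since $\epsilon=N/k$, it follows that
\begin{equation}\label{eq:tails}
\sum_{j>k/\sqrt N}|A_j|\le\frac{C\epsilon^{-\beta}}{\sqrt N},\qquad\qquad
\Big(\sum_{j>k/4}A_j^2\Big)^{1/2}\le\frac{C\epsilon^{-\beta}}{\sqrt{Nk}} .
\end{equation}
The ratio $p_{k-2j}(0)/p_k(0)$ is bounded for $j\le k/4$, and it equals $1+o(1)$ uniformly for $j\le k/\sqrt N$. This proves the first claim.

Call a function \emph{negligible} if its norm in $\mathcal L^2([0,\frac\pi2],dx)$ is $o(1)\,\epsilon^{-\beta}k^{-1/2}$. By the second bound in \eqref{eq:tails} and Parseval's identity, $\cR-\sum_{j\le k/4}A_jr_{k-2j}$ is negligible. Next, substitute $y=kx$ and use \eqref{eq:darboux} with dominated convergence. This shows that
\[
\sqrt k\,\|r_l-r(k\,\cdot)\|_{\mathcal L^2[0,\pi/2]}
\]
is bounded for $k/2\le l\le2k$, and that it tends to zero when $k\to\infty$ and $l/k\to1$. By the first bound in \eqref{eq:tails}, $\cR-\epsilon^{-\beta}r(k\,\cdot)$ is therefore negligible. The same argument applies to $\widetilde\cR-\epsilon^{-\beta}r(k\,\cdot)$.

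It remains to treat $(w-\lambda)\epsilon^{-\beta}r(kx)$. By \eqref{eq:wlambda} and \eqref{eq:darboux}, its modulus is at most
\[
C\epsilon^{-\beta}\,\frac{\min\{1,kx/N\}}{1+kx}.
\]
The norm of this function is at most $C\epsilon^{-\beta}(Nk)^{-1/2}$, so it is negligible.
\end{proof}

\begin{lemma}\label{lem:osc}
In the proof of Proposition \ref{prop:caps}, every $f\in\Pi_k$ satisfies
\[
\Big|\int_{x\le\eta}\frac{g\,V(\phi)}{\sin^\nu x}\,f\,d\sigma\Big|\le\frac Ck\,\epsilon^{-\beta-1/2}\|f\|_2 .
\]
\end{lemma}

\begin{proof}
Averaging $f$ over the orthogonal maps that fix $\pole$, we may assume that $f$ is zonal. On zonal functions, the Laplace--Beltrami operator is $\Delta f=f''+2\nu\cot x\,f'$. Put
\[
u_{2j}=\omega^{-2j}\sin^\nu x\;\Delta^jf,\qquad\qquad u_{2j+1}=\omega^{-2j-1}\sin^\nu x\;(\Delta^jf)' .
\]
Then $u_l'=\omega u_{l+1}+(-1)^l\nu\cot x\,u_l$. The eigenvalues of $-\Delta$ on $\Pi_k$ are at most $k(k+2\nu)\le\omega^2$. Hence $\|u_l\|_{\mathcal L^2[0,\pi]}\le C\|f\|_2$ for all $l$.

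Let $V_0=V$, and let $V_{l+1}$ be the primitive of $V_l$ with mean zero. The spectrum of $V$ lies in $|j|\ge3$, so $\|V_l\|_\infty\le C3^{-l}$. Put
\[
\mathcal J_l=\int_0^\eta u_l\,g\,V_l(\phi)\,dx .
\]
The integral in the lemma is a constant multiple of $\mathcal J_0$, and $\mathcal J_l\to0$ as $l\to\infty$.

The function $g$ is Lipschitz and vanishes at $0$ and $\eta$. By \eqref{eq:psi},
\[
|g'|+|g\psi'|+|g|\cot x\le C(\epsilon+x)^{-\beta-1},
\]
and the right side has $\mathcal L^2$ norm at most $C\epsilon^{-\beta-1/2}$. Since $\phi'=\omega-\psi'/2$, we have
\[
\omega V_l(\phi)=(V_{l+1}(\phi))'+\tfrac12\psi'V_l(\phi).
\]
Integration by parts therefore gives
\[
\omega\,|\mathcal J_l+\mathcal J_{l+1}|\le C3^{-l}\epsilon^{-\beta-1/2}\|f\|_2 .
\]
Summing over $l\ge0$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:steklov}}

We may assume that $n$ is large, since $c\le\|\varphi_n\|_\infty\le\sqrt{n+1}$.

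\emph{Upper bounds.} Let $P$ be para-orthogonal of degree $n$, and put $g(z)=\frac1n\sum_{j<n}z^j$. The polynomial $Pg$ has degree less than $2n$, and $n|g(e^{ix})|^2\le Cn^{-1}/(n^{-2}+x^2)$. Hence
\begin{equation}\label{eq:submean}
|P(1)|^2\le2n\int|Pg|^2d\sigma\le C\,U(1/n).
\end{equation}
By the left inequality in \eqref{eq:harnack}, $U(1/n)\le Cn^{2\beta}U(1)$. Also $U(1)\le C\int|P|^2w\,d\sigma\le C$. By rotation, $\|P\|_\infty\le Cn^\beta$.

Now let $0<p<1/\beta$, and choose $\vartheta'>\vartheta$ with $p\vartheta'<\pi$. By Lemma \ref{lem:angle}, there is $n_1$, depending only on $p$ and $T$, such that $|\arg G|\le\vartheta'$ on $|z|\le\varrho:=1-n_1/n$. By \eqref{eq:submean} and rotation, $|P(z)|^2\le C_p\re G(\varrho z)$ for $|z|=1$. The mean value property of $G^{p/2}$ gives
\[
\cos(p\vartheta'/2)\int|G(\varrho z)|^{p/2}d\sigma(z)\le|G(0)|^{p/2}.
\]
Here $|G(0)|\le\re G(0)/\cos\vartheta\le C$. Thus $\|P\|_p\le C_p$.

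Both bounds pass to $\varphi_{n-1}$, because $2z\Phi_{n-1}$ is the sum of the para-orthogonal polynomials with $\xi=1$ and $\xi=-1$.

\emph{Lower bounds.} Apply Proposition \ref{prop:caps} with $d=2$, a fixed $\eta$, and $\pole$ at $x=0$. By (F3),
\[
c\,k^\beta\le\int_{\Omega_\eta}|D_k^w(0,\cdot)|\,d\sigma\le C|\varphi_{2k+1}(1)| .
\]
By (F1), the same lower bound holds for $|\varphi_{2k}(1)|$. The claim for $p>1/\beta$ follows from Nikolskii's inequality $\|\varphi_n\|_\infty\le Cn^{1/p}\|\varphi_n\|_p$. \qed

\subsection{Proof of Theorem \ref{thm:loss}}

\emph{Part (a).} The minimizer $f^*$ is interior to $\WW$, so $\EE[\partial_u\ell(f^*(X),Y)g(X)]=0$ for every trigonometric polynomial $g$. Hence $\EE[\partial_u\ell(f^*(X),Y)\mid X]=0$ almost surely. By Assumptions \ref{as:loss} and \ref{as:design},
\[
\frac{b_\rho\mu}2\|f-f^*\|_2^2\le\ee(f)-\ee(f^*)\le\frac{B_\rho L}2\|f-f^*\|_2^2,\qquad f\in\WW .
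\]
Let $f_k$ be the $k$-th Fourier partial sum of $f^*$. It satisfies $\|f_k\|_K\le Q/2$, so $\ee(f_k^*)\le\ee(f_k)$. Consequently,
\begin{equation}\label{eq:L2}
\|f_k^*-f^*\|_2\le\sqrt T\,\|f_k-f^*\|_2\le\sqrt T\,E_k(f^*)\le Ck^{-m}.
\end{equation}
By \eqref{eq:norms}, $\|f_k^*-f_k\|_K\le Ck^{s-m}$. So $f_k^*$ is interior to $\WW$ for all large $k$, uniformly over $\PP_m$. Its first-order condition is
\begin{equation}\label{eq:foc}
\EE[\partial_u\ell(f_k^*(X),Y)\,g(X)]=0,\qquad g\in\Pi_k .
\end{equation}
Define
\[
w_k(x)=p(x)\,\frac{\EE[\partial_u\ell(f_k^*(x),Y)-\partial_u\ell(f^*(x),Y)\mid X=x]}{f_k^*(x)-f^*(x)},
\]
with $w_k=\mu p$ where the denominator vanishes. Then $b_\rho\mu\le w_k\le B_\rho L$, and \eqref{eq:foc} says that $f_k^*=S_k^{w_k}f^*$. Theorem \ref{thm:leb}(a) gives
\[
\|f_k^*-f^*\|_\infty\le(1+\Lambda_k(w_k))E_k(f^*)\le Ck^\beta E_k(f^*).
\]

\emph{Part (b).} We construct the design, the target and the noise in turn.

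Fix a small $\eta$. On the two arcs of Proposition \ref{prop:caps}, let $w$ be the prescribed function, and define $q(x)\in[0,1]$ by
\begin{equation}\label{eq:q}
\big(b_\rho+(B_\rho-b_\rho)q\big)\big(\mu+(L-\mu)q\big)=b_\rho\mu\,w .
\end{equation}
Off these arcs, let $q$ be a constant in $[0,1]$ for which $p=b_\rho+(B_\rho-b_\rho)q$ has integral $1$. Such a constant exists when $\eta$ is small. Extend $w$ by \eqref{eq:q}. Then $1\le w\le T$ and $\Lambda_k(w)\ge ck^\beta$.

Let $\tilde q$ be $q$ clipped to $[k^{-1/2},1-k^{-1/2}]$, and put
\[
\tilde w=\frac{p\,(\mu+(L-\mu)\tilde q)}{b_\rho\mu}.
\]
Then $1\le\tilde w\le T$ and $|\tilde w-w|\le Ck^{-1/2}$. By \eqref{eq:pert} and Theorem \ref{thm:leb}(a),
\[
\Lambda_k(w)\le\Lambda_k(\tilde w)+Ck^{\beta-1/2}(1+\Lambda_k(\tilde w)).
\]
Since $\beta<\frac12$, we obtain $\Lambda_k(\tilde w)\ge ck^\beta$.

Let $D=D_k^{\tilde w}(x_0,\cdot)$, where $x_0$ attains the maximum in the definition of $\Lambda_k(\tilde w)$. For an integer $N$, let $J\ge0$ be a Jackson kernel of degree at most $Nk$, with $\int J\,d\sigma=1$ and $\int|y|J(y)\,d\sigma(y)\le C/(Nk)$. Put $g=J*\sgn D$, so that $g\in\Pi_{Nk}$ and $|g|\le1$. For all $x$ and $y$,
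\[
|D(x)|\,|\sgn D(x)-\sgn D(x-y)|\le2|D(x)-D(x-y)| .
\]
Together with Bernstein's inequality $\|D'\|_1\le k\|D\|_1$, this gives
\[
\int|D|\,|\sgn D-g|\,\tilde w\,d\sigma\le\frac CN\Lambda_k(\tilde w).
\]
Fix $N$ so large that $S_k^{\tilde w}g(x_0)\ge\frac12\Lambda_k(\tilde w)$, and set $f^*=R(Nk)^{-m}g$. Then $E_j(f^*)\le R(j+1)^{-m}$ for all $j$. By \eqref{eq:norms}, both $f^*$ and $S_k^{\tilde w}f^*$ have RKHS norm at most $Ck^{s-m}$, which is less than $Q/2$ for large $k$. Moreover, as $m\ge1$,
\begin{equation}\label{eq:size}
\|S_k^{\tilde w}f^*-f^*\|_\infty\asymp k^{\beta-m}=o(k^{-1/2}).
\end{equation}

Let $X$ have density $p$. Given $X=x$, let
\[
Y=\begin{cases}
f^*(x)+\frac12(1-\tau)(1-\tilde q(x))&\text{with probability }\tilde q(x),\\[2pt]
f^*(x)-\frac12\tau\,\tilde q(x)&\text{with probability }1-\tilde q(x).
\end{cases}
\]
For large $k$ we have $|Y|\le1$. For $|u|<\frac12(1-\tau)k^{-1/2}$, direct computation gives
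\[
\EE[\partial_u\ell_\tau(f^*(x)+u,Y)\mid X=x]=\big(\mu+(L-\mu)\tilde q(x)\big)\,u .
\]
Taking $u=0$ shows that $f^*$ is the risk minimizer, so this distribution belongs to $\PP_m$. By \eqref{eq:size}, the same identity shows that $S_k^{\tilde w}f^*$ satisfies the first-order condition \eqref{eq:foc}. By strict convexity it equals $f_k^*$, and \eqref{eq:size} is the required bound. \qed

\subsection{Proof of Theorem \ref{thm:sgd}}

\emph{Tracking the truncated minimizer.} For large $k$, the stage $I_k$ has length $|I_k|\asymp k^{1/\theta-1}$, and $\gamma_n\asymp k^{-t/\theta}$ on $I_k$. For $f\in\WW\cap\Pi_k$, Assumption \ref{as:loss}, \eqref{eq:foc} and \eqref{eq:norms} give
\[
\EE[\partial_u\ell(f(X),Y)(f-f_k^*)(X)]\ge b_\rho\mu\|f-f_k^*\|_2^2\ge ck^{-2s}\|f-f_k^*\|_K^2 .
\]
The map $P_\WW$ is nonexpansive, preserves $\Pi_k$, and fixes $f_k^*$. So, for $n\in I_k$,
\[
\EE\|\hat f_n-f_k^*\|_K^2\le(1-c\gamma_nk^{-2s})\,\EE\|\hat f_{n-1}-f_k^*\|_K^2+\gamma_n^2M^2\kappa^2 .
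\]
At the start of the stage, the distance to $f_k^*$ is at most $2Q$. If $n$ is the $j$-th element of $I_k$, iterating this inequality and using \eqref{eq:norms} yields
\[
\EE\|\hat f_n-f_k^*\|_\infty\le C\exp\big(-cjk^{-2s-t/\theta}\big)+Ck^{s-t/(2\theta)} .
\]
By \eqref{eq:theta}, we have $s-t/(2\theta)\le-m$ and $k^{-2s-t/\theta}\ge ck^m/|I_k|$. Therefore
\begin{equation}\label{eq:track}
\EE\|\hat f_n-f_k^*\|_\infty\le C\exp\big(-ck^mj/|I_k|\big)+Ck^{-m}.
\end{equation}

\emph{Part (a).} For $j\ge|I_k|/2$, the right side of \eqref{eq:track} is at most $Ck^{-m}$, uniformly over $\PP_m$. Both claims now follow from Theorem \ref{thm:loss}.

\emph{Part (b).} Define
\[
w(x)=p(x)\,\EE[\partial^2_{uu}\ell(f^*(x),Y)\mid X=x].
\]
This weight lies in $[b_\rho\mu,B_\rho L]$ and does not depend on $k$. By Assumption \ref{as:smooth}, $|w_k-w|\le C|f_k^*-f^*|$ wherever $f_k^*\ne f^*$. By \eqref{eq:D2}, $\|S_k^wg\|_\infty\le C\sqrt k\,\|g\|_2$ for every $g$. Combining these facts with \eqref{eq:pert}, \eqref{eq:L2} and Theorem \ref{thm:loss}(a), and using $m\ge1$, we get
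\begin{equation}\label{eq:lin}
\|f_k^*-S_k^wf^*\|_\infty\le C\sqrt k\,\|f_k^*-f^*\|_\infty\|f_k^*-f^*\|_2\le Ck^{1/2+\beta-2m}\le Ck^{-m}.
\end{equation}

The averaging window meets only stages $I_k$ with $k_0\le k\le L_n$, where $k_0\asymp L_n$. Each of these stages has length comparable to $n/L_n$. By \eqref{eq:track}, the sum of $\EE\|\hat f_i-f_k^*\|_\infty$ over $i\in I_k$ is at most $C|I_k|k^{-m}$. With \eqref{eq:lin}, this gives
\[
\EE\|\bar f_{\alpha n}-f^*\|_\infty\le CL_n^{-m}+\frac C{L_n}\,\sup_x\sum_{k=k_0}^{L_n}|S_k^wf^*(x)-f^*(x)| .
\]
The summands do not change if we subtract from $f^*$ its best approximation in $\Pi_{k_0}$. By Lemma \ref{lem:freud}, the last term is therefore at most $CE_{k_0}(f^*)\le CL_n^{-m}$. \qed

\subsubsection{Technical Results}

The following lemma is Freud's strong summability argument \cite{Freud}, written for the circle.

\begin{lemma}\label{lem:freud}
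Let $1\le w\le T$ on $\SS^1$. For every bounded $f$, every $x$ and every $N\ge1$,
\[
\sum_{k=1}^N|S_k^wf(x)|\le CN\|f\|_\infty .
\]
\end{lemma}

\begin{proof}
We may take $x=0$ and $\|f\|_\infty\le1$. Write $f=f_1+f_2$, where $f_1$ is the restriction of $f$ to the arc of radius $1/N$ about $0$. By \eqref{eq:D2}, $|S_k^wf_1(0)|\le C$ for $k\le N$. By (F3),
\[
|S_k^wf_2(0)|\le|\varphi_{2k+1}(1)|\big(|\langle g_1,\chi_k\rangle|+|\langle g_2,\chi_k\rangle|\big).
\]
Here the inner products are those of $\mathcal L^2(w\,d\sigma)$, and $g_1,g_2$ are functions independent of $k$ with $|g_1|=|g_2|=|f_2|/|1-z|$. Their squared norms are at most $CN$. The $\chi_k$ are orthonormal, because $\chi_k$ has degree $k+1$ and is orthogonal to $\Pi_k$. Finally, as in \eqref{eq:D2}, $\sum_{j\le2N+1}|\varphi_j(1)|^2\le2N+2$. The Cauchy--Schwarz and Bessel inequalities give $\sum_{k\le N}|S_k^wf_2(0)|\le CN$.
\end{proof}

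\end{document}
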